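# Querying Circumscribed Description Logics: Universality for Queries and a Dichotomy for Horn Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Query evaluation on circumscribed knowledge bases is $\Pi_2^P$-complete in data complexity for description logics between $\mathcal{EL}$ and $\mathcal{ALCHIO}$. We study which individual queries and ontologies are hard. For queries, every complexity in $\Pi_2^P$ occurs: each non-trivial problem in this class is polynomial-time equivalent to evaluating one atomic query, on ABoxes over a prescribed signature, under an $\mathcal{EL}$ TBox with a single minimized concept name. Unless $\mathrm{P}=\mathrm{NP}$, there is thus no P/coNP dichotomy, and tractability is undecidable. For Horn ontologies in $\mathcal{ELHI}_\bot$ and unrestricted ABoxes, we prove a dichotomy: either circumscription changes no answer to any union of conjunctive queries (UCQ), or some UCQ is coNP-hard. For TBoxes in normal form, it is decidable which case applies. Unless $\mathrm{NP}=\mathrm{coNP}$, the dichotomy does not extend to $\mathcal{ALC}$.

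## 1 Introduction

Circumscription adds non-monotonic reasoning to description logics (DLs) by keeping only the models in which selected concept names are minimal. It can express that exceptions are rare, or that the data lists all instances of a concept unless more are forced. Lutz, Manière, and Nolte (2023) determined what this costs in ontology-mediated querying. The data complexity is $\Pi_2^P$-complete for DLs between $\mathcal{EL}$ and $\mathcal{ALCHIO}$, already for atomic queries (AQs) and one minimized concept name. For unions of conjunctive queries (UCQs) in the main dialects of DL-Lite, it is coNP-complete.

These bounds describe the hardest ontology and query of a language. An application has one particular ontology and needs to know whether its own queries are tractable. Under the classical semantics, this question has good answers. Queries mediated by $\mathcal{ALC}$ ontologies correspond to constraint satisfaction problems (CSPs) (Bienvenu et al. 2014), so each is in P or coNP-complete (Bulatov 2017; Zhuk 2020). For AQs, containment and rewritability into first-order logic and Datalog are decidable. We ask how much of this survives under circumscription.

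Our main result is that circumscribed queries are as hard to classify as $\Pi_2^P$ itself. For every non-trivial $L\in\Pi_2^P$, we construct an $\mathcal{EL}$ TBox, a data signature, and an AQ whose evaluation is polynomial-time many-one equivalent to $L$. One concept name is minimized and all other symbols vary. It is undecidable whether two such queries are equivalent, and whether circumscription affects the answers to one of them. If $\mathrm{P}\neq\mathrm{NP}$, there are queries of intermediate complexity, and tractability is undecidable.

The key observation is that minimizing a unary predicate can test whether two individuals are equal. It can therefore check that roles in the data are functional and commute, although the logic can say neither. The same idea gives universality for inference from the minimal solutions of a finite-domain CSP.

We then consider ontologies, calling one tractable if all UCQs are tractable on all ABoxes. Here a classification exists for the Horn DL $\mathcal{ELHI}_\bot$, with arbitrary fixed concept names and preferences. If circumscription changes a single answer to a single UCQ, then some UCQ is coNP-hard. Otherwise, the classical polynomial-time algorithms apply. Beyond Horn DLs, we exhibit an $\mathcal{ALC}$ ontology whose complexity is exactly NP. Table 1 gives a summary, and the appendix contains the proofs omitted from the main text.

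| | $\text{DL-Lite}_{\mathsf{horn}}^{\mathcal H}$ | $\mathcal{EL}$, $\mathcal{ELHI}_\bot$ | $\mathcal{ALC}$ |
|---|---|---|---|
| *One query, prescribed data signature* | not studied here | every complexity in $\Pi_2^P$ (Thm. 1) | every complexity in $\Pi_2^P$ (Thm. 1) |
| *All UCQs, all ABoxes* | $\mathrm{AC}^0$ or coNP-c. (Thm. 4) | P or coNP-hard (Thm. 4) | can be NP-c. (Thm. 5) |

Table 1: Data complexity of individual circumscribed queries and ontologies.

**Related Work.** Circumscribed DLs were studied by Bonatti, Lutz, and Wolter (2009). Lutz and Manière (2024) extended the analysis of querying to two-variable and guarded logics. These works give worst-case bounds for whole languages.

Lutz and Wolter (2017) classified individual ontologies under the classical semantics and showed that functional roles destroy the dichotomy. Closest to our work is that of Lutz, Seylan, and Wolter (2013; 2019) on closed predicates. They prove dichotomies for DL-Lite and $\mathcal{EL}$ ontologies, of which Theorem 4 is the counterpart for circumscription. For queries, they prove non-dichotomy when *roles* can be closed, and they link closed concept names to surjective CSPs. In Theorem 1, no role is functional, closed, fixed, or minimized.

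Proving non-dichotomy by running a machine on a grid in the input goes back to Feder and Vardi (1998). Our way of simulating choices in $\mathcal{EL}$, through a positive and a negative minimized witness, is from Lutz, Manière, and Nolte (2023). Classification theorems for propositional circumscription are due to Kirousis and Kolaitis (2004) and Durand, Hermann, and Nordh (2012). Nordh and Jonsson (2004) also consider larger domains.

## 2 Preliminaries

A *role* is a role name or its inverse. $\mathcal{ELHI}_\bot$ *concepts* are built by the rule $C,D::=\top\mid\bot\mid A\mid C\sqcap D\mid\exists r.C$, with $A$ a concept name and $r$ a role. A *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and role inclusions $r\sqsubseteq s$. In $\mathcal{EL}$, there are no inverse roles, no role inclusions, and no $\bot$. In $\text{DL-Lite}_{\mathsf{horn}}^{\mathcal H}$, all existential restrictions have the form $\exists r.\top$. $\mathcal{ALC}$ extends $\mathcal{EL}$ with negation, and thus with $\sqcup$ and $\forall$.

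An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$, and $\mathsf{ind}(\mathcal A)$ is its set of individuals. It is a *$\Sigma$-ABox* if it uses only concept and role names from $\Sigma$. Models are defined as usual, under the standard names assumption. CQs and UCQs are also defined as usual, and an AQ has the form $A(x)$. We read $\bot$-free $\mathcal{ELHI}_\bot$ concepts as unary CQs. Disjuncts that would contain $\bot$ are omitted from UCQs.

A *circumscription pattern* $\mathsf{CP}=(\prec,\mathsf M,\mathsf F,\mathsf V)$ partitions the concept names into *minimized*, *fixed*, and *varying* ones, with $\prec$ a strict partial order on $\mathsf M$. We assume that all names in $\mathsf M\cup\mathsf F$ occur in the TBox. We write $\mathcal J<_{\mathsf{CP}}\mathcal I$ if

1. $\Delta^{\mathcal J}=\Delta^{\mathcal I}$;
2. $A^{\mathcal J}=A^{\mathcal I}$ for all $A\in\mathsf F$;
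3. whenever $A\in\mathsf M$ and $A^{\mathcal J}\not\subseteq A^{\mathcal I}$, some $B\prec A$ has $B^{\mathcal J}\subsetneq B^{\mathcal I}$;
4. some $A\in\mathsf M$ has $A^{\mathcal J}\subsetneq A^{\mathcal I}$, and $B^{\mathcal J}=B^{\mathcal I}$ for all $B\prec A$.

A model $\mathcal I$ of $(\mathcal T,\mathcal A)$ is *minimal* if there is no model $\mathcal J<_{\mathsf{CP}}\mathcal I$. We write $\mathsf{Circ}(\mathcal T,\mathcal A)\models q(\bar a)$, and call $\bar a$ an *answer*, if all minimal models satisfy $q(\bar a)$. Classical entailment is written $(\mathcal T,\mathcal A)\models q(\bar a)$.

**Example 1.** Let $\mathcal T=\{\mathsf{Exam}\sqsubseteq\exists\mathsf{gradedBy}.\mathsf{Examiner}\}$ and minimize $\mathsf{Examiner}$. Suppose the ABox lists an exam $e$ and two examiners, both professors. Then $e$ is an answer to $\exists y\,(\mathsf{gradedBy}(x,y)\wedge\mathsf{Professor}(y))$, although this is not classically entailed. The answer is withdrawn when we add a third examiner about whom nothing else is known.

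A *circumscribed ontology-mediated query (cOMQ)* is a tuple $Q=(\mathcal T,\mathsf{CP},\Sigma,q)$, with $\Sigma$ the *data signature*. Its *evaluation problem* is to decide, given a $\Sigma$-ABox $\mathcal A$ and a tuple $\bar a$, whether $\mathsf{Circ}(\mathcal T,\mathcal A)\models q(\bar a)$. We call $Q$ *simple* if $\mathcal T$ is an $\mathcal{EL}$ TBox, $q$ is an AQ, $|\mathsf M|=1$, and $\mathsf F=\emptyset$.

All reductions are polynomial-time many-one reductions. A language is *non-trivial* if neither it nor its complement is empty.

## 3 Individual Queries

The aim of this section is the following result.

**Theorem 1.** *For every non-trivial $L\in\Pi_2^P$, there is a simple cOMQ whose evaluation problem is polynomial-time equivalent to $L$.*

The difficulty lies in the reduction back to $L$. It must handle all $\Sigma$-ABoxes, including those that encode no word.

### 3.1 Fundamental Observations

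We first isolate a coloring problem. Let $\sigma$ be a finite set of binary relation symbols. We call the tuples of a $\sigma$-structure its *edges*, and connectedness ignores their direction.

**Definition 1.** A *template pair* consists of finite $\sigma$-structures $\mathfrak B$ and $\mathfrak D$, where $\mathfrak B$ has a domain of the form $\{0,1\}\times Y$. It *accepts* a finite $\sigma$-structure $\mathfrak A$ with domain $A$ if

1. for every $\alpha\colon A\to\{0,1\}$, there is a $\beta\colon A\to Y$ such that $(\alpha,\beta)$ is a homomorphism from $\mathfrak A$ to $\mathfrak B$, and
2. there is no homomorphism from $\mathfrak A$ to $\mathfrak D$.

Every element has its own universally chosen bit, and this provides an equality test. For instance, let $Y=\{0,1\}$ and $h^{\mathfrak B}=\{((x,y),(x',y'))\mid y=x'\}$. Then Point 1 says that all $h$-successors of an element have the same bit under every $\alpha$. In other words, $h^{\mathfrak A}$ is a partial function.

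**Lemma 1.** *For every $L\in\Pi_2^P$, there is a template pair for which the following can be done in polynomial time:*

1. *Given a word $w$, compute a connected structure with at least one edge that is accepted iff $w\in L$.*
2. *Given a connected structure, either determine that it is not accepted, or compute a word $w$ such that it is accepted iff $w\in L$.*

We now construct the pair. Choose a polynomial $p$ and a polynomial-time predicate $R$ such that
$$w\in L\quad\text{iff}\quad\forall y\in\{0,1\}^{p(|w|)}\ \exists z\in\{0,1\}^{p(|w|)}\ R(w,y,z).$$
Let $\mathcal M$ be a deterministic one-tape machine that is started on the symbol $\vdash$ of a tape
$$\cdots\lambda\lambda\vdash w\,\#_{y_1z_1}\cdots\#_{y_mz_m}\dashv\rho\rho\cdots$$
It first moves right until it finds $\dashv$. If $m\neq p(|w|)$, it never halts. Otherwise it halts on its starting cell, accepting if $R(w,y,z)$ holds and rejecting if not. By the standard oblivious simulation, we may assume that the number of steps is polynomially bounded and independent of $y$ and $z$. Halting configurations repeat forever.

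Let $\Omega$ be the set of cell contents, that is, tape symbols and pairs of a state and a tape symbol. Let $\delta\colon\Omega^3\to\Omega$ be a total function that gives the next content of a cell from the contents of the cell and its two neighbors.

The signature $\sigma$ consists of $h$ (right), $d$ (down), and the *letters* in $\Gamma=\{\lambda,\vdash,0,1,\#,\dashv,\rho\}$. An element *carries* a letter $\gamma$ if it has an outgoing $\gamma$-edge. A word is *legal* if it is a factor of a word in $\lambda^*\vdash\{0,1\}^*\#^*\dashv\rho^*$. This holds iff all its factors of length two are legal. For bits $y,z$, let $\mathsf{init}(\gamma,y,z)\in\Omega$ be $\#_{yz}$ if $\gamma=\#$, the initial state paired with $\vdash$ if $\gamma$ is $\vdash$, and $\gamma$ otherwise.

An element of $Y$ consists of

- bits $e_h,e_d,e_{hd},g,z$,
- a value $\ell\in\Gamma\cup\{\mathsf{none}\}$, and
- a set $S\subseteq\{0,1\}\times(\Omega\cup\Omega^2\cup\Omega^3)$ that contains no $(i,a)$ with $a\in\Omega$ showing the rejecting state.

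Each of the following conditions speaks about the two ends of one edge, so together they define the relations of $\mathfrak B$.

- **(W1)** If $h(u,v)$, then $e_h(u)=\alpha(v)$ and $e_{hd}(u)=e_d(v)$. If $d(u,v)$, then $e_d(u)=\alpha(v)$ and $e_{hd}(u)=e_h(v)$.
- **(W2)** The ends of every edge agree on $g$. If $u$ carries $\vdash$, then $g(u)=\alpha(u)$.
- **(W3)** If $u$ carries $\gamma$, then $\ell(u)=\gamma$. If $d(u,v)$, then $\ell(u)=\mathsf{none}$. If $h(u,v)$ and $\ell(u),\ell(v)\in\Gamma$, then $\ell(u)\ell(v)$ is legal.
- **(C1)** If $u$ carries $\gamma$, then $(0,\mathsf{init}(\gamma,\alpha(u),z(u)))\in S(u)$.
- **(C2)** If $h(u,v)$, $(i,a)\in S(u)$ with $|a|=1$, and $(i,s)\in S(v)$ with $|s|\le2$, then $(i,as)\in S(u)$.
- **(C3)** If $d(u,v)$ and $(i,abc)\in S(v)$ with $a,b,c\in\Omega$, then $(1,\delta(a,b,c))\in S(u)$.

Conditions (W1)–(W3) force a grid-like shape, and (C1)–(C3) run $\mathcal M$ on it.

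The structure $\mathfrak D$ detects grids that are too small for the run. Its elements are the sets $S$ that contain no $(i,a)$ with $a\in\Omega$ showing a halting state. Its relations are given by (C1)–(C3), with $\alpha$ and $z$ constantly $0$. Note that the pair can be computed from $\mathcal M$.

### 3.2 From Template Pairs to $\mathcal{EL}$

**Lemma 2.** *From a template pair, one can compute a simple cOMQ $(\mathcal T,\mathsf{CP},\Sigma,\mathsf{Goal}(x))$ and a UCQ $\mathsf{off}(x)$ with the following properties.*

1. *For every $\Sigma$-ABox $\mathcal A$, we have $(\mathcal T,\mathcal A)\models\mathsf{Goal}(a)$ iff $\mathsf{off}(a)$ holds in $\mathcal A$.*
2. *Given a $\Sigma$-ABox and an individual $a$ that does not satisfy $\mathsf{off}$, one can in polynomial time either determine that $a$ is not an answer, or compute a connected structure that is accepted iff $a$ is an answer.*
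3. *Given a connected structure with at least one edge, one can compute in polynomial time a $\Sigma$-ABox and an individual that does not satisfy $\mathsf{off}$ and is an answer iff the structure is accepted.*

Theorem 1 follows by composing the reductions from Lemmas 1 and 2. Inputs that are decided outright are mapped to a fixed word inside or outside $L$.

To prove Lemma 2, we combine $\mathfrak B$ and $\mathfrak D$ into one structure $\mathfrak C$. Its elements are called *colors*, and the first component of a color is its *bit*. It is the disjoint union of three parts, which give the *kinds* of colors:

- the *good* colors form $\mathfrak B$;
- the *bad* colors are pairs of a bit and an element of $\mathfrak D$, with the relations of $\mathfrak D$ on the second component;
- the *idle* colors are $(0,*)$ and $(1,*)$, and all relations are total on them.

Minimization will freeze the bits and penalize idle colors. An idle coloring with bits $\alpha$ is then minimal exactly if no good or bad coloring has the same bits.

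The data signature $\Sigma$ has the role names $\mathsf{arg}_1,\mathsf{arg}_2,\mathsf{sees},\mathsf{pal}$. Its concept names, called *labels*, are $\mathsf{Var}$, $\mathsf{Obs}$, $\mathsf{Flag}$, $\mathsf{Con}_r$ for $r\in\sigma$, and $\mathsf{Pal}_c^+,\mathsf{Pal}_c^-$ for each color $c$. The pattern minimizes $\mathsf{Min}$ and lets everything else vary. We use the abbreviations
$$
\begin{aligned}
[c]&=\exists\mathsf{pick}.\mathsf{Col}_c\\
\mathsf{Arg}_i(C)&=\exists\mathsf{arg}_i.(\mathsf{Flag}\sqcap\exists\mathsf{sees}.(\mathsf{Obs}\sqcap\exists\mathsf{sees}.(\mathsf{Var}\sqcap C)))\\
\mathsf{Edge}_r&=\mathsf{Con}_r\sqcap\mathsf{Arg}_1(\top)\sqcap\mathsf{Arg}_2(\top)
\end{aligned}
$$
and write $\mathsf{Palette}$ for the conjunction of all concepts $\exists\mathsf{pal}.\mathsf{Pal}_c^{\pm}$.

Every element picks two instances of $\mathsf{Min}$, and every labeled individual offers a color. With $c_0$ an arbitrary color, $\mathcal T$ contains
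$$\top\sqsubseteq\exists\mathsf{pick}.(\mathsf{Min}\sqcap\mathsf{Pos})\sqcap\exists\mathsf{pick}.(\mathsf{Min}\sqcap\mathsf{Neg})\tag{1}$$
$$\mathsf{Pal}_c^\pm\sqsubseteq\mathsf{Min}\sqcap\mathsf{Col}_c\qquad X\sqsubseteq\mathsf{Col}_{c_0}\ \text{ for all other labels }X.\tag{2}$$
Ambiguously labeled parts of the data are switched off. For all distinct labels $X,X'$, add
$$X\sqcap X'\sqsubseteq\mathsf{Min}\sqcap\mathsf{Goal}\qquad\mathsf{Con}_r\sqcap\exists\pi.(X\sqcap X')\sqsubseteq\mathsf{Min}\sqcap\mathsf{Goal}.\tag{3}$$
Here $\exists\pi$ stands for nested restrictions along one of the paths $\mathsf{pal}$, $\mathsf{arg}_i$, $\mathsf{arg}_i\,\mathsf{sees}$, and $\mathsf{arg}_i\,\mathsf{sees}\,\mathsf{sees}$. The UCQ $\mathsf{off}(x)$ is the union of the left-hand sides in (3).

The bit of a color, and whether the color is idle, are recorded in $\mathsf{Min}$:
$$\mathsf{Var}\sqcap[c]\sqsubseteq\mathsf{Min}\quad\text{if $c$ has bit }0\tag{4}$$
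$$\mathsf{Obs}\sqcap\exists\mathsf{sees}.(\mathsf{Var}\sqcap[c])\sqsubseteq\mathsf{Min}\quad\text{if $c$ has bit }1\tag{5}$$
$$\mathsf{Flag}\sqcap\exists\mathsf{sees}.(\mathsf{Obs}\sqcap\exists\mathsf{sees}.(\mathsf{Var}\sqcap[c]))\sqsubseteq\mathsf{Min}\quad\text{if $c$ is idle.}\tag{6}$$
So are violations of the homomorphism condition:
$$\mathsf{Edge}_r\sqcap\mathsf{Arg}_1([c])\sqcap\mathsf{Arg}_2([c'])\sqsubseteq\mathsf{Min}\quad\text{if }(c,c')\notin r^{\mathfrak C}\tag{7}$$
$$\mathsf{Edge}_r\sqcap\mathsf{Arg}_i([c])\sqcap\mathsf{Arg}_i([c'])\sqsubseteq\mathsf{Min}\quad\text{if $c\neq c'$ are not both idle.}\tag{8}$$
Finally, the query is true if a good color is chosen, or if the choice is evaded through a new instance of $\mathsf{Min}$:
$$\mathsf{Edge}_r\sqcap\mathsf{Palette}\sqcap\mathsf{Arg}_1([c])\sqsubseteq\mathsf{Goal}\quad\text{if $c$ is good}\tag{9}$$
$$\mathsf{Edge}_r\sqcap\mathsf{Palette}\sqcap\mathsf{Arg}_1(\exists\mathsf{pick}.(\mathsf{Pos}\sqcap\mathsf{Neg}))\sqsubseteq\mathsf{Goal}.\tag{10}$$

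### 3.3 Consequences

Ladner's theorem (1975) and Theorem 1 give the following.

**Corollary 1.** *If $\mathrm P\neq\mathrm{NP}$, some simple cOMQ has an evaluation problem that is in coNP, but neither in P nor coNP-hard. The same holds with NP in place of coNP.*

Static analysis is affected as well.

**Theorem 2.** *For simple cOMQs, equivalence and containment on $\Sigma$-ABoxes are undecidable, and so is the question whether the answers coincide with the classical ones on all $\Sigma$-ABoxes. If $\mathrm P\neq\mathrm{NP}$, then polynomial-time evaluation, first-order rewritability, and Datalog rewritability are undecidable too.*

*Proof.* Fix a $\Pi_2^P$-complete language $K$. For a Turing machine $N$, let $L_N$ contain the words $w\in K$ such that $N$ halts on the empty input within $|w|$ steps. From $N$ we can compute a machine $\mathcal M$ for $L_N$, and thus the cOMQ $Q_N$ given by Lemmas 1 and 2.

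If $N$ does not halt, then $L_N=\emptyset$ and no connected structure is accepted. The answers to $Q_N$ are then those of the UCQ $\mathsf{off}$. These are also its classical answers, and the answers to the simple cOMQ whose TBox consists of (3) alone.

If $N$ halts, then $L_N$ differs from $K$ in finitely many words. So $Q_N$ is $\Pi_2^P$-hard, and it has an answer that does not satisfy $\mathsf{off}$. ∎

Universality does not depend on the open domains of DLs. It already occurs for finite-domain constraints.

**Theorem 3.** *For every non-trivial $L\in\Pi_2^P$, there are a finite linearly ordered set $D$, a finite set of relations on $D$, and a set $G\subseteq D$ such that $L$ is polynomial-time equivalent to the following problem: given a CSP instance over these relations and a variable $x$, does every pointwise minimal solution map $x$ into $G$?*

## 4 Individual Ontologies

We now fix only the TBox and the pattern, and we admit all UCQs and all ABoxes.

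### 4.1 Between DL-Lite and $\mathcal{ELHI}_\bot$

Call $(\mathcal T,\mathsf{CP})$ *transparent* if, for all ABoxes $\mathcal A$, UCQs $q$, and tuples $\bar a$, we have $\mathsf{Circ}(\mathcal T,\mathcal A)\models q(\bar a)$ iff $(\mathcal T,\mathcal A)\models q(\bar a)$.

**Theorem 4.** *Let $\mathcal T$ be an $\mathcal{ELHI}_\bot$ TBox and $\mathsf{CP}$ a circumscription pattern.*

1. *If $(\mathcal T,\mathsf{CP})$ is transparent, then evaluating any UCQ is in P in data complexity.*
2. *Otherwise, evaluating some Boolean UCQ is coNP-hard in data complexity.*

*For $\text{DL-Lite}_{\mathsf{horn}}^{\mathcal H}$ TBoxes, the two cases are $\mathrm{AC}^0$ and coNP-complete.*

Point 1 follows from the classical bounds (Eiter et al. 2008; Artale et al. 2009). The coNP upper bound for DL-Lite is from Lutz, Manière, and Nolte (2023). For Point 2, we use two known facts about classical $\mathcal{ELHI}_\bot$.

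- Every satisfiable $(\mathcal T,\mathcal A)$ has a *universal model*, which maps into every model by a homomorphism that fixes $\mathsf{ind}(\mathcal A)$ (Eiter et al. 2008). So a UCQ is entailed only if one of its disjuncts is.
- A UCQ that is not entailed fails in some finite model (Bárány, Gottlob, and Otto 2014).

The *type* of an element is the set of subconcepts of $\mathcal T$ that it satisfies. A set of concepts $t$ is *free* if, under $\mathcal T$, the conjunction of the fixed names in $t$ implies every minimized name in $t$. An element is free if its type is.

**Definition 2.** A model of $(\mathcal T,\mathcal A)$ is *tame* if all elements outside $\mathsf{ind}(\mathcal A)$ are free and the type of each individual $a$ contains only concepts $C$ with $(\mathcal T,\mathcal A)\models C(a)$. A *defect* is a triple $(\mathcal A,q,\bar a)$ such that $q(\bar a)$ holds in all tame models, but $(\mathcal T,\mathcal A)\not\models q(\bar a)$.

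A tame model is minimal, since each of its minimized facts holds in every model with the same domain and fixed facts. So if there is no defect, then $(\mathcal T,\mathsf{CP})$ is transparent. It remains to turn a defect $(\mathcal A,q,\bar a)$ into a hard query.

For $a\in\mathsf{ind}(\mathcal A)$, let $t_a$ be its type in the universal model, and let $N_a$ be a fresh concept name. Let $\mathcal A^+$ extend $\mathcal A$ with all assertions $N_a(a)$. Define a Boolean UCQ $\hat q$ with the following disjuncts.

- **(a)** For each $a$ and each subconcept $C\notin t_a$ of $\mathcal T$, take $\exists x\,(N_a(x)\wedge C(x))$.
- **(b)** Take a CQ of $q$ and a partial map $\pi$ from its variables to $\mathsf{ind}(\mathcal A)$ that sends the answer variables to $\bar a$. Replace each occurrence of each $x\in\mathsf{dom}(\pi)$ by its own new variable $x'$, add the atoms $N_{\pi(x)}(x')$, and quantify all variables.

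An element is a *twin* if, for some $a$, it satisfies $N_a$ and has type $t_a$. We measure *distance* along the role names of $\mathcal T$, in both directions. Let $\hat q_k$ be the UCQ which says that $\hat q$ has a match all of whose elements are within distance $k$ of instances of the names $N_a$.

**Lemma 3.** *For all sufficiently large $k$, every model of $(\mathcal T,\mathcal A^+)$ that falsifies $\hat q_k$ has an element within distance $k$ of $\mathsf{ind}(\mathcal A)$ that is neither free nor a twin.*

Fix such a $k$ that is at least the nesting depth of $\mathcal T$. We reduce from 3-colorability by offering the element from Lemma 3 in three colors.

The universal model of $(\mathcal T,\mathcal A)$, with each $N_a$ interpreted as $\{a\}$, falsifies $\hat q$. So some finite model $\mathcal K$ of $(\mathcal T,\mathcal A^+)$ falsifies $\hat q$. Let $\mathcal R$ be a model of $\mathcal T$ with exactly one element $d_t$ for each type $t$ that is realized in some model of $\mathcal T$; it exists by Lemma 6 in the appendix.

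For a graph $G$, the ABox $\mathcal A_G$ consists of the following disjoint parts, where $Z_c$ and $Y_t$ are fresh concept names:

- a copy $\mathcal A_v$ of $\mathcal A^+$ for each vertex $v$;
- for $c\in\{1,2,3\}$, a copy $\mathcal K_c$ of $\mathcal K$, with all its facts over the symbols of $\mathcal T$ asserted and every element labeled $Z_c$;
- a copy of $\mathcal R$, with all its facts over the symbols of $\mathcal T$ asserted and each $d_t$ labeled $Y_t$ and $Z_1$.

In addition, a fresh role name $\mathsf{adj}$ links all individuals of $\mathcal A_v$ to all individuals of $\mathcal A_w$ whenever $v$ and $w$ are adjacent.

The UCQ $q^*$, which does not depend on $G$, is the union of

- **(i)** the query $\hat q_k$;
- **(ii)** the queries $\exists x\,(Y_t(x)\wedge C(x))$ for all subconcepts $C\notin t$ of $\mathcal T$;
- **(iii)** for each $c$, the query saying that both ends of some $\mathsf{adj}$-edge are within distance $k$ of instances of $Z_c$.

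**Lemma 4.** *For every graph $G$, we have $\mathsf{Circ}(\mathcal T,\mathcal A_G)\not\models q^*$ iff $G$ is 3-colorable. Moreover, $(\mathcal T,\mathcal A_G)\not\models q^*$.*

This proves Theorem 4. It also shows that $(\mathcal T,\mathsf{CP})$ is transparent exactly if there is no defect.

The condition can be made explicit for TBoxes in *normal form*. In these, all CIs have one of the shapes $\top\sqsubseteq A$, $A\sqsubseteq\bot$, $A_1\sqcap A_2\sqsubseteq A$, $A\sqsubseteq\exists r.B$, and $\exists r.B\sqsubseteq A$. We read sets $t,t'$ of concept names from $\mathcal T$ as conjunctions. A *successor* of $t$ is a pair $(r,t')$ with $\mathcal T\models t\sqsubseteq\exists r.t'$. Successors are preordered by setting $(r,t')\le(s,t'')$ if $\mathcal T\models s\sqsubseteq r$ and $t'\subseteq t''$.

**Proposition 1.** *Let $\mathcal T$ be an $\mathcal{ELHI}_\bot$ TBox in normal form. Then $(\mathcal T,\mathsf{CP})$ is transparent iff $t'$ is free for every maximal successor $(r,t')$ of every satisfiable set $t$. This can be decided in exponential time.*

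The ontology from Example 1 fails this test, since the maximal successor $(\mathsf{gradedBy},\{\mathsf{Examiner}\})$ is not free.

### 4.2 $\mathcal{ALC}$

**Theorem 5.** *There are an $\mathcal{ALC}$ TBox and a pattern with one minimized and one fixed concept name such that, in data complexity, evaluating any UCQ is in NP and evaluating some AQ is NP-hard.*

If $\mathrm{NP}\neq\mathrm{coNP}$, this ontology is intractable and yet has no coNP-hard UCQ. The proof hides a coloring from both the ABox and the query, adapting a technique of Lutz and Wolter (2017). Minimization reveals only whether a coloring exists.

## 5 Conclusion

Minimizing one concept name lets $\mathcal{EL}$ queries realize every complexity in $\Pi_2^P$. For $\mathcal{ELHI}_\bot$ ontologies, assuming $\mathrm P\neq\mathrm{NP}$, all UCQs are tractable exactly when circumscription has no effect on them.

Several questions remain open. Theorem 1 uses the data signature to keep the minimized name and the auxiliary symbols out of the ABox, and we do not know which complexities occur without this restriction. We have shown transparency to be decidable only for TBoxes in normal form. Theorem 4 does not locate the hard $\mathcal{EL}$ ontologies between coNP and $\Pi_2^P$. It also does not cover $\text{DL-Lite}_{\mathsf{bool}}$, where defeasible inclusions can be expressed directly.

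## A Proofs for Section 3.1

Let $\mathfrak A$ be a connected $\sigma$-structure. Call it *well-formed* if (W1)–(W3) can be satisfied for every $\alpha$. These conditions share only $\alpha$ with (C1)–(C3), so the two groups can be treated separately.

Well-formedness is decidable in polynomial time. Conditions (W1) and (W2) are equations between bits. They are solvable for every $\alpha$ iff no chain of equations links $\alpha(u)$ to $\alpha(v)$ with $u\neq v$. For (W3), it suffices to try $\ell(u)=\mathsf{none}$ at all elements that carry no letter.

Assume that $\mathfrak A$ is well-formed. Then the following hold.

- By (W1), $h$ and $d$ are partial functions.
- If $d(h(u))$ and $h(d(u))$ both exist, they are equal, because (W1) equates both of their bits with $e_{hd}(u)$.
- By (W2) and connectedness, at most one element carries $\vdash$.
- By (W3), every element carries at most one letter, elements with a letter have no $d$-successor, and $h$-paths of such elements spell legal words.

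An element $u$ has *height* $j$ and *base* $b$ if $b=d^j(u)$ exists and carries a letter. Height and base are unique if they exist.

For $s\in\Omega^{2j+1}$, let $\mathsf{val}(s)\in\Omega$ be obtained by $j$ rounds of applying $\delta$ to all consecutive triples. If $s$ is a factor of a configuration of $\mathcal M$, or of a tape without a head, then $\mathsf{val}(s)$ is the content of its middle cell $j$ steps later.

**Lemma 5.** *Fix $\alpha$ and $z$, and let $S$ be the least solution of (C1)–(C3), with rejecting symbols permitted. Let $(i,a)\in S(u)$ with $a\in\Omega$. Then $u$ has a height $j$ and a base $b$, we have $i=\min(j,1)$, and the following hold.*

1. *The elements $b,h(b),\dots,h^{2j}(b)$ exist and carry letters, and $a=\mathsf{val}(s)$ for the sequence $s$ of their $\mathsf{init}$-symbols.*
2. *If $j>0$, then $h(d(u))$ exists and has height $j-1$ and base $h(b)$.*

*Proof.* We use induction on the derivation. Facts obtained by (C1) satisfy the lemma with $j=0$.

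Suppose that $v$ and $h(v)$ have facts with the same first component $i$, and that both facts satisfy the lemma. Let $v$ have height $j$ and base $b$. We claim that $h(v)$ has height $j$ and base $h(b)$. This is clear if $i=0$. If $i=1$, then $d(h(v))$ exists since $h(v)$ has positive height, and $h(d(v))$ exists by Point 2. The two elements are equal, so Point 2 gives the claim.

A fact obtained at $u$ by (C3) stems, via (C2), from three facts with the same first component at $v=d(u)$, $h(v)$, and $h^2(v)$. By the claim, these elements have a common height $j$ and bases $b$, $h(b)$, $h^2(b)$. Hence $u$ has height $j+1$ and base $b$, and both points follow. ∎

*Proof of Lemma 1.* We start with Point 2. A structure that is not well-formed is not accepted, so let $\mathfrak A$ be well-formed. Call $u$ *active* if $S(u)$ contains some $(i,a)$ with $a\in\Omega$, and call the sequence from Lemma 5 its *window*. Since $\delta$ is total, being active does not depend on $\alpha$ and $z$.

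Suppose that for some $\alpha$ and $z$, the symbol of an active element $u$ shows a halting state. Its window contains $\vdash$, as otherwise there is no head. It also contains $\dashv$. Otherwise we could extend it by $\lambda$ to the left and by $\#_{00}$ to the right, and $\mathcal M$ would move right forever on the resulting tape.

The window thus spells $\lambda^n\vdash w\,\#^m\dashv\rho^{n'}$ for some $n,n'$, and $m=p(|w|)$ because $\mathcal M$ halts. We make three observations.

- The word $w$ and the elements carrying $\#^m$ do not depend on $u$. They lie on the $h$-path from the unique element that carries $\vdash$.
- The elements of this path up to $\dashv$ are distinct. Since $h$ is a function, a repetition would make the last element occur earlier too, and $\dashv$ occurs only once.
- The time and place at which $\mathcal M$ halts do not depend on the bits at the $\#$-cells. So $u$ shows a halting state for *all* $\alpha$ and $z$. The state is rejecting iff $R$ fails for $w$ and the bits that $\alpha$ and $z$ give to the $\#$-cells.

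Now compute $S$ for $\alpha=z=0$. If no halting state appears, then $\mathfrak A$ maps to $\mathfrak D$ and is not accepted. Otherwise it does not map to $\mathfrak D$, and we output $w$. By the observations, every $\alpha$ has a $z$ for which no rejecting symbol is derived iff $w\in L$. So $\mathfrak A$ is accepted iff $w\in L$.

For Point 1, choose $n$ polynomial in $|w|$ and larger than both $|w|+p(|w|)+2$ and the running time of $\mathcal M$. Take the grid $\{-n,\dots,n\}\times\{0,\dots,n\}$, with $h$-edges from $(i,j)$ to $(i+1,j)$ and $d$-edges from $(i,j)$ to $(i,j-1)$. Add letter loops so that row $0$ spells $\lambda^n\vdash w\,\#^{p(|w|)}\dashv\rho\cdots\rho$.

Given $\alpha$, extend it by $0$ outside the grid and set
$$e_h(i,j)=\alpha(i+1,j),\quad e_d(i,j)=\alpha(i,j-1),\quad e_{hd}(i,j)=\alpha(i+1,j-1),\quad g(i,j)=\alpha(0,0).$$
This satisfies (W1) and (W2), and (W3) is clearly satisfiable. So the grid is well-formed. The element $(-n,n)$ is active and its window is centered at $\vdash$, so it shows a halting state. By the above, the grid is accepted iff $w\in L$. ∎

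## B Proofs for Section 3.2

*Proof of Lemma 2.* Let $\mathcal A$ be a $\Sigma$-ABox. Labels always refer to the assertions in $\mathcal A$. Call an individual *off* if it satisfies $\mathsf{off}$ in $\mathcal A$. Let $M_0$ consist of the individuals that are off or have a label $\mathsf{Pal}_c^\pm$. Every model has $M_0\subseteq\mathsf{Min}$, and all members of $M_0$ are labeled.

When we construct a model below, we interpret the $\Sigma$-symbols as in $\mathcal A$ and choose witnesses for (1). We then close under (2)–(10), whose right-hand sides contain only concept names.

**Point 1.** Off individuals satisfy $\mathsf{Goal}$ by (3). For the converse, add two new instances of $\mathsf{Min}$, one in $\mathsf{Pos}$ and one in $\mathsf{Neg}$, and let every element pick both. In this model, only off individuals satisfy $\mathsf{Goal}$.

**Point 2.** Let $a$ not be off. Suppose first that $a$ satisfies no concept $\mathsf{Edge}_r\sqcap\mathsf{Palette}$ in $\mathcal A$. There is a model with domain $\mathsf{ind}(\mathcal A)$, namely the one in which all facts hold, and so there is a minimal one. Shrink its $\Sigma$-symbols to their extensions in $\mathcal A$, and then shrink $\mathsf{Goal}$ as far as possible. The $\Sigma$-symbols occur only on left-hand sides and $\mathsf{Min}$ is unchanged, so the result is a minimal model. It falsifies $\mathsf{Goal}(a)$, and $a$ is not an answer.

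From now on, let $a$ satisfy some $\mathsf{Edge}_r\sqcap\mathsf{Palette}$ in $\mathcal A$. For each color $c$, choose $\mathsf{pal}$-successors $d_c^+,d_c^-$ of $a$ labeled $\mathsf{Pal}_c^+,\mathsf{Pal}_c^-$. As $a$ is not off, each has exactly one label, so they are pairwise distinct.

We use the following terminology.

- A *constraint* is an individual that is not off and satisfies some $\mathsf{Edge}_r$ in $\mathcal A$. In particular, $a$ is a constraint.
- Its $i$-th *argument set* consists of the end points of the paths in $\mathcal A$ that witness $\mathsf{Arg}_i(\top)$. All individuals on these paths have exactly one label and lie outside $M_0$.
- An *observer* is an individual whose only label is $\mathsf{Obs}$. Its *scope* is the set of its $\mathsf{sees}$-successors labeled $\mathsf{Var}$.

Every argument set contains the non-empty scope of some observer.

A *coloring* is a map $f$ from $\mathsf{ind}(\mathcal A)$ to colors. On any domain that contains $\mathsf{ind}(\mathcal A)$, it gives a model $\mathcal I_f$ as follows. Each individual $u$ picks $d_{f(u)}^+$ and $d_{f(u)}^-$, and all other elements pick $d_{c_0}^+$ and $d_{c_0}^-$. The $d_c^+$ form $\mathsf{Pos}$ and the $d_c^-$ form $\mathsf{Neg}$. In $\mathcal I_f$, an individual $u$ satisfies $[c]$ iff $f(u)=c$.

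Let $M(f)$ be the extension of $\mathsf{Min}$ in $\mathcal I_f$. It consists of labeled individuals and does not depend on the domain. Call $f$ *minimal* if no coloring $f'$ has $M(f')\subsetneq M(f)$.

**Claim.** *The individual $a$ is an answer iff every minimal coloring gives a good color to some member of the first argument set of $a$.*

Call a model *proper* if all instances of $\mathsf{Min}$ are labeled individuals. In a proper model $\mathcal I$, every individual satisfies some $[c]$, by (1) and (2). Choosing one such $c$ per individual gives a coloring $f$ with $M(f)\subseteq\mathsf{Min}^{\mathcal I}$.

"⇒". Let $f$ be minimal. A model smaller than $\mathcal I_f$ would be proper, and would thus give a smaller coloring. So $\mathcal I_f$ is minimal and satisfies $\mathsf{Goal}(a)$. Since $\mathsf{Pos}$ and $\mathsf{Neg}$ are disjoint in $\mathcal I_f$, this is due to (9).

"⇐". Let $\mathcal I$ be a minimal model. If it is proper, then a coloring chosen from it is minimal, as otherwise some $\mathcal I_{f'}$ with domain $\Delta^{\mathcal I}$ would be smaller. So (9) gives $\mathsf{Goal}(a)$.

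Otherwise, $\mathsf{Min}^{\mathcal I}$ contains an unlabeled element $e$. Using $e$ as the only witness for (1) gives a model on the same domain in which all $[c]$ are empty and $\mathsf{Min}$ is $M_0\cup\{e\}$. By minimality, $\mathsf{Min}^{\mathcal I}=M_0\cup\{e\}$.

Take a path from $a$ in $\mathcal A$ that witnesses $\mathsf{Arg}_1(\top)$, and let $o,u$ be its last two individuals. Neither is in $\mathsf{Min}^{\mathcal I}$, so $u$ satisfies no $[c]$, by (4) and (5). Its two witnesses for (1) are therefore outside $M_0$, and both equal $e$. Now (10) gives $\mathsf{Goal}(a)$. This proves the claim.

Let $N$ be the least set that contains the arguments of $a$ and that, with one argument of a constraint, contains all its arguments. A constraint is *relevant* if its arguments are in $N$, and it is *violated* by $f$ if it belongs to $M(f)$. From (7) and (8) we obtain:

> $(*)$ If $f$ violates no relevant constraint, then all colors on $N$ are of one kind. If they are not idle, $f$ is constant on each argument set of a relevant constraint.

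*Case 1: the scope of some observer $o$ meets an argument set $U$ of a relevant constraint, but does not contain $U$.*

Let $f_0$ be idle everywhere, with bit $0$ exactly on the scope of $o$. It violates no constraint. Take a minimal $f$ with $M(f)\subseteq M(f_0)$. Since $o\notin M(f)$, the scope of $o$ has bit $0$ under $f$. The other members of $U$ are not in $M(f)$, so they have bit $1$. Thus $f$ is not constant on $U$, and by $(*)$ it is idle on $N$. By the claim, $a$ is not an answer.

*Case 2: every scope that meets such a set $U$ contains it.*

Then each such $U$ equals the scope of an observer. If two of these sets meet, each contains the other, so they partition $N$. Let $\mathfrak A$ have these sets as its elements. For each relevant constraint labeled $\mathsf{Con}_r$, add an $r$-edge from its first to its second argument set. Then $\mathfrak A$ is connected. We show that it is accepted iff $a$ is an answer.

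For a coloring $f$, let $\alpha_f(U)$ be the largest bit that $f$ gives to a member of $U$. For a homomorphism $\eta\colon\mathfrak A\to\mathfrak C$, let $f[\eta]$ agree with $\eta$ on $N$ and with $f$ elsewhere.

> $(**)$ If $\eta$ has the bits $\alpha_f$ and uses no idle color, then $M(f[\eta])\subseteq M(f)$.

For (4), if $\alpha_f(U)=0$, then all members of $U$ already had bit $0$. For (5), an observer that sees a member of $U$ sees all of $U$, so if $\alpha_f(U)=1$, it already saw bit $1$. For (6), no new idle color appears. For (7) and (8), relevant constraints are not violated and the others are unaffected. This proves $(**)$.

Suppose that $\mathfrak A$ is accepted, and let $f$ be minimal. Extend $\alpha_f$ to a homomorphism $\eta$ into $\mathfrak B$. By $(**)$ and minimality, $M(f)=M(f[\eta])$. This set contains no relevant constraint. It also contains no $\mathsf{Flag}$-individual on an argument path of $a$, since (6) at such an individual only inspects arguments of $a$. Hence the arguments of $a$ are not idle under $f$. By $(*)$, $f$ induces a homomorphism from $\mathfrak A$ into the good or the bad colors. As $\mathfrak A$ does not map to $\mathfrak D$, the colors are good. So $a$ is an answer.

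Suppose that $\mathfrak A$ maps to $\mathfrak D$. Take any minimal $f$, and a homomorphism $\eta$ into the bad colors with the bits $\alpha_f$. By $(**)$, $f[\eta]$ is minimal too. So $a$ is not an answer.

Suppose finally that some $\alpha$ does not extend to a homomorphism into $\mathfrak B$. Let $f_0$ be idle everywhere, with the bits $\alpha$ on $N$. Take a minimal $f$ with $M(f)\subseteq M(f_0)$. If $\alpha(U)=1$, then no member of $U$ is in $M(f)$. If $\alpha(U)=0$, then an observer with scope $U$ is not in $M(f)$. In both cases, $f$ has the bit $\alpha(U)$ on all of $U$. Also, $f$ violates no constraint. If it used a good color on $N$, then by $(*)$ it would extend $\alpha$ to a homomorphism into $\mathfrak B$. So $a$ is not an answer.

All case distinctions, and the structure $\mathfrak A$, can be computed in polynomial time.

**Point 3.** For each element $u$ of the given structure, create a $\mathsf{sees}$-path of three individuals labeled $\mathsf{Flag}$, $\mathsf{Obs}$, $\mathsf{Var}$. For each edge $r(u,v)$, create an individual labeled $\mathsf{Con}_r$, with an $\mathsf{arg}_1$-edge to the start of the path for $u$ and an $\mathsf{arg}_2$-edge to the start of the path for $v$. Let $a$ be one of the latter individuals, and give it one new $\mathsf{pal}$-successor for each label $\mathsf{Pal}_c^\pm$. No individual is off, Case 2 applies, and $\mathfrak A$ is isomorphic to the given structure. ∎

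## C Proofs for Section 3.3

*Proof of Theorem 3.* Take the template pair from Lemma 1 and the structure $\mathfrak C$ from Section 3.2. Let $D$ consist of the pairs $(c,s)$ of a color and a *sign* $s\in\{0,1\}$. Order them first by the sum modulo 2 of $s$ and the bit of $c$, then by kind with bad $<$ good $<$ idle, and then arbitrarily. Let $G$ contain the pairs with a good color. For each $r\in\sigma$, take the relation
$$\{((c,0),(c,1),(c',0),(c',1))\mid(c,c')\in r^{\mathfrak C}\}.$$

Consider an instance and a variable $x$. If some variable is required to have both signs, there is no solution and the answer is yes. Otherwise there is a solution with idle colors. If $x$ occurs in no constraint, it takes the least value of $D$ in all minimal solutions.

In the remaining case, group the variables by the least equivalence relation that joins the first two and the last two variables of each constraint. This turns the component of $x$ into a connected $\sigma$-structure $\mathfrak A$, whose homomorphisms to $\mathfrak C$ are the solutions of the component. Every connected structure with an edge arises in this way, using two variables per element. Other components do not affect the answer.

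Each class contains both signs, so comparable solutions have the same bits. If $\mathfrak A$ is accepted, there is no bad solution and every idle solution lies above a good one. So all minimal solutions are good. If $\mathfrak A$ maps to $\mathfrak D$, there is a bad solution, and a minimal solution below it is bad. If some $\alpha$ has no good extension, then a minimal solution below the idle solution with bits $\alpha$ is not good.

Thus the answer is yes iff $\mathfrak A$ is accepted, and Lemma 1 applies. ∎

## D Proofs for Section 4.1

Let $\varphi\colon\Delta\to\Delta'$ be surjective. The *image* of an interpretation on $\Delta$ has the $\varphi$-images of its facts. The *preimage* of an interpretation on $\Delta'$ has all facts whose $\varphi$-image holds.

**Lemma 6.** *The preimage of a model of $\mathcal T$ is a model of $\mathcal T$. So is the image, provided that $\varphi$ identifies only elements of equal type. In both cases, $d$ and $\varphi(d)$ have the same type.*

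*Proof.* We show by induction that $d$ and $\varphi(d)$ agree on each subconcept of $\mathcal T$. As $\varphi$ is a homomorphism, the only interesting case is that $\varphi(d)$ satisfies $\exists r.C$. For preimages, any preimage of the witness is a witness for $d$. For images, the witnessing edge comes from an edge $(d',e)$ with $\varphi(d')=\varphi(d)$. By induction $e$ satisfies $C$, so $d'$ satisfies $\exists r.C$, and $d$ has the same type as $d'$. Hence all CIs are preserved. Role inclusions are clearly preserved. ∎

The model $\mathcal R$ is obtained from a disjoint union of models that realize all realizable types, by identifying elements of equal type.

*Proof of Lemma 3.* If the statement holds for $k$, it holds for all larger values. So assume that it fails for all $k$. For each $k$, a first-order sentence says that $\hat q_k$ is false and that all elements within distance $k$ of $\mathsf{ind}(\mathcal A)$ are free or twins. These sentences become stronger as $k$ grows. By compactness, some model of $(\mathcal T,\mathcal A^+)$ with distinct individuals satisfies all of them.

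Restrict this model to the elements at finite distance from $\mathsf{ind}(\mathcal A)$. Types do not change. We obtain a model $\mathcal I$ of $(\mathcal T,\mathcal A^+)$ that falsifies $\hat q$ and in which every element is free or a twin.

Let $\varphi$ fix all individuals and all free elements. Let it send every other element $d$ to an individual $a$ such that $d$ satisfies $N_a$ and has type $t_a$. By the disjuncts (a), each individual $a$ has type $t_a$. By Lemma 6, the image of $\mathcal I$ is thus a tame model of $(\mathcal T,\mathcal A)$. Since $(\mathcal A,q,\bar a)$ is a defect, some CQ of $q$ has a match for $\bar a$ in the image.

Let $\pi$ be the restriction of this match to the variables that are sent to individuals. Every atom of the match is the image of a fact of $\mathcal I$. Elements that are not individuals have a unique preimage, and all preimages of an individual $a$ satisfy $N_a$. So the disjunct (b) for $\pi$ holds in $\mathcal I$, a contradiction. ∎

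*Proof of Lemma 4.* Let $\chi$ be any map from the vertices of $G$ to $\{1,2,3\}$. For each $c$, consider the natural surjection onto $\mathcal K$ from the individuals of $\mathcal K_c$ and of all $\mathcal A_v$ with $\chi(v)=c$. Take the preimage of $\mathcal K$ under it, restricted to the symbols of $\mathcal T$. Let $\mathcal I_\chi$ be the disjoint union of these three preimages and $\mathcal R$, with all symbols outside $\mathcal T$ interpreted as in $\mathcal A_G$.

By Lemma 6, $\mathcal I_\chi$ is a model of $(\mathcal T,\mathcal A_G)$. All its elements are individuals. The copies of $a$ have type $t_a$, and the types in $\mathcal K_c$ and $\mathcal R$ follow from asserted facts. So $\mathcal I_\chi$ is tame and hence minimal.

A match of $\hat q_k$ in $\mathcal I_\chi$ would avoid $\mathcal R$ and project to a match of $\hat q$ in $\mathcal K$. So (i) is false, and clearly so is (ii). The individuals of $\mathcal A_v$ are at finite distance from instances of $Z_c$ only for $c=\chi(v)$. So the query (iii) for $c$ is false unless two adjacent vertices both have color $c$.

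If $\chi$ is a proper coloring, $\mathcal I_\chi$ thus shows that $\mathsf{Circ}(\mathcal T,\mathcal A_G)\not\models q^*$. For arbitrary $G$, the constant maps $\chi$ show that no single disjunct of $q^*$ is classically entailed. Hence $(\mathcal T,\mathcal A_G)\not\models q^*$.

Conversely, let $\mathcal I$ be a minimal model that falsifies $q^*$. By (ii), each $d_t$ has type $t$ in $\mathcal I$. By (i) and the choice of $k$, all individuals of the copies $\mathcal A_v$ are twins.

We show that every element $d\notin\mathsf{ind}(\mathcal A_G)$ is free. Assume that its type $t$ is not free. Let $t^-$ be the set of subconcepts of $\mathcal T$ implied by the fixed names in $t$. This is a realizable type, namely that of an individual in the universal model of an ABox that asserts just these names and one fresh name. We have $t^-\subseteq t$, with the same fixed names and strictly fewer minimized names.

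Take the image of $\mathcal I$ under the map that sends $d$ to $d_t$ and fixes all other elements. Then put $d$ back, by taking the preimage under the map that sends $d$ to $d_{t^-}$. By Lemma 6, we obtain a model $\mathcal J$ of $(\mathcal T,\mathcal A_G)$ on the same domain, in which $d$ has type $t^-$ and all other types are unchanged. So no fixed name changes, no minimized name grows, and some minimized name shrinks. Choosing a $\prec$-minimal name among those that shrink shows $\mathcal J<_{\mathsf{CP}}\mathcal I$, a contradiction.

Now let $v$ be a vertex, and view $\mathcal I$ as a model of $(\mathcal T,\mathcal A^+)$ through the copy $\mathcal A_v$. By Lemma 3, some element within distance $k$ of an individual of $\mathcal A_v$ is neither free nor a twin. It must belong to some $\mathcal K_c$ or to $\mathcal R$, so it satisfies some $Z_c$. Give $v$ such a color $c$. Since (iii) is false in $\mathcal I$, adjacent vertices receive different colors. ∎

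*Proof of Proposition 1.* For a satisfiable $(\mathcal T,\mathcal A)$, the usual forest-shaped universal model can be built as follows. Start with the individuals and their entailed facts. Repeatedly, for each element whose set of concept names from $\mathcal T$ is $t$ and each maximal successor $(r,t')$ of $t$, add a new child with the names $t'$. Connect it by $r$ and all roles that $r$ implies.

By maximality, $t'$ is closed under entailment and contains all names that the parent forces on the child. Since $t$ is closed under entailment, the child forces no new name on the parent. Every required successor lies below a maximal one. So the result is a model, and by the definition of successors it maps into every model. If the condition in the proposition holds, this model is tame, and there is no defect.

Conversely, let $(r,t')$ be a maximal successor of a satisfiable set $t$, with $t'$ not free. Let $\mathcal A$ assert the names in $t$ and one fresh name for a single individual $a$. Let $q(x)$ be the union of $r(x,x)$ and all queries $\exists r.(t'\sqcap B)$, where $B\notin t'$ is a concept name of $\mathcal T$.

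The universal model has no loops, so by maximality no disjunct of $q(a)$ is entailed. In a tame model, $a$ has an $r$-successor that satisfies $t'$. This successor is $a$ itself, or it is free and therefore satisfies a name outside $t'$. In both cases $q(a)$ holds. So $(\mathcal A,q,a)$ is a defect, and by Lemma 4 the ontology is not transparent.

The condition requires exponentially many subsumption tests of polynomial size, each of which takes exponential time. ∎

## E Proofs for Section 4.2

*Proof of Theorem 5.* We use the *no-rainbow problem*: given a finite set and triples of its elements, is there a surjective map from the set to $\{0,1,2\}$ under which no triple receives all three values? This problem is NP-complete (Zhuk 2021).

Set $H_i=\exists r_i.\forall s.Z$ for $i\in\{1,2\}$. The three hidden colors are $C_0=H_1$, $C_1=\neg H_1\sqcap H_2$, and $C_2=\neg H_1\sqcap\neg H_2$. Let $\mathsf{Onto}$ be the conjunction of the three concepts $\exists u.(\mathsf{Node}\sqcap C_j)$. We minimize $\mathsf{Ab}$, fix $\mathsf{Node}$, and let $\mathcal T$ consist of
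$$\top\sqsubseteq\exists r_1.\top\sqcap\exists r_2.\top\sqcap\exists s.Z\sqcap\exists u.\top\sqcap\forall t.\mathsf{Node}\sqcap\forall r_1.\mathsf{In}\sqcap\forall r_2.\mathsf{In}\tag{11}$$
$$\exists t.C_0\sqcap\exists t.C_1\sqcap\exists t.C_2\sqsubseteq\bot\tag{12}$$
$$\mathsf{Ask}\sqsubseteq\mathsf{Ab}\sqcup(\mathsf{Ok}\sqcap\mathsf{Onto})\tag{13}$$
$$\top\sqsubseteq\mathsf{Onto}\sqcup\exists u.(\neg\mathsf{In}\sqcap\neg Z\sqcap\forall s.Z).\tag{14}$$
The TBox $\mathcal T_0$ that consists of (11) alone is equivalent to an $\mathcal{ELHI}_\bot$ TBox.

Let $\mathcal A$ be any ABox. Let $V$ be the set of individuals that are asserted to be in $\mathsf{Node}$ or have an incoming $t$-edge. Call $\mathcal A$ *colorable* if there is a surjection $V\to\{0,1,2\}$ under which no individual has $t$-successors of all three values.

Let $P$ be the set of individuals for which $\mathsf{Ask}$ is asserted and $\mathsf{Ab}$ is not. Obtain $\mathcal A_{\mathsf{ab}}$ from $\mathcal A$ by adding $\mathsf{Ab}(a)$ for all $a\in P$. Obtain $\mathcal A_{\mathsf{ok}}$ by adding instead $\mathsf{Ok}(a)$, $u(a,b_a)$, and $\mathsf{Node}(b_a)$, with $b_a$ fresh.

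**Claim.** *$\mathsf{Circ}(\mathcal T,\mathcal A)\models q(\bar a)$ iff both of the following hold:*

1. *$(\mathcal T_0,\mathcal A_{\mathsf{ok}})\models q(\bar a)$;*
2. *$\mathcal A$ is colorable or $(\mathcal T_0,\mathcal A_{\mathsf{ab}})\models q(\bar a)$.*

The claim gives the NP upper bound. For hardness, assert $\mathsf{Node}$ for the elements of a no-rainbow instance, represent each triple by a new individual with $t$-edges to its members, and assert $\mathsf{Ask}(a)$ for a further individual $a$. Then $a$ is an answer to $\mathsf{Ok}(x)$ iff the instance has a solution.

To prove the claim, let $\mathcal U_{\mathsf{ab}}$ and $\mathcal U_{\mathsf{ok}}$ be the universal models of $\mathcal T_0$ and the two ABoxes in which every element has four new children, one for each existential restriction in (11). In both, every element satisfies $C_0$ and the second disjunct of (14).

"⇒". The interpretation $\mathcal U_{\mathsf{ab}}$ is a model of $(\mathcal T,\mathcal A)$ in which $\mathsf{Node}$ is $V$. A smaller model would omit some $a\in P$ from $\mathsf{Ab}$, and (12) and (13) would make $\mathcal A$ colorable. So if $\mathcal A$ is not colorable, $\mathcal U_{\mathsf{ab}}$ is minimal. This gives Point 2.

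For Point 1, extend $\mathcal U_{\mathsf{ok}}$ by giving each $a\in P$ two more $u$-successors, each the root of a copy of the tree at $b_a$. In both copies, give the $r_1$-child of the root an additional $s$-child outside $Z$, with the usual tree below it. In the second copy, do the same for the $r_2$-child. The two roots then satisfy $C_1$ and $C_2$, so we obtain a model of $(\mathcal T,\mathcal A)$. It is minimal because $\mathsf{Ab}$ has only asserted instances. It maps homomorphically to $\mathcal U_{\mathsf{ok}}$, by folding the copies onto the original tree and each additional $s$-child onto its sibling in $Z$.

"⇐". Let $\mathcal I$ be a minimal model. If $\mathsf{Ab}$ has only asserted instances, then by (13), $\mathcal U_{\mathsf{ok}}$ maps to $\mathcal I$ by a homomorphism that fixes $\mathsf{ind}(\mathcal A)$. So $\mathcal I\models q(\bar a)$.

Otherwise, no element satisfies $\mathsf{Onto}$. Indeed, if one did, we could make $u$ and $\mathsf{Ok}$ total and shrink $\mathsf{Ask}$ and $\mathsf{Ab}$ to their asserted instances. Hence $P\subseteq\mathsf{Ab}^{\mathcal I}$, and $\mathcal U_{\mathsf{ab}}$ maps to $\mathcal I$. By Point 2, it remains to show that $\mathcal A$ is not colorable.

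Assume that it is, and extend a witnessing surjection arbitrarily to a map $\chi$ on $\Delta=\Delta^{\mathcal I}$. By (14), some element $w$ satisfies $\neg\mathsf{In}\sqcap\neg Z\sqcap\forall s.Z$. Thus $\mathcal A$ contains neither $Z(w)$ nor $s(w,w)$, and no $r_i$-edge into $w$. Change $\mathcal I$ as follows:

- make $u$, $\mathsf{Ok}$, and $\mathsf{In}$ total, and interpret $t$, $\mathsf{Ask}$, and $\mathsf{Ab}$ as in $\mathcal A$;
- set $Z=\Delta\setminus\{w\}$ and $s=(\Delta\times\Delta)\setminus\{(w,w)\}$;
- set $r_i=(\Delta\times(\Delta\setminus\{w\}))\cup\{(d,w)\mid\chi(d)=i-1\}$.

Now only $w$ satisfies $\forall s.Z$, so every element $d$ satisfies $C_{\chi(d)}$. Consequently (12) holds and $\mathsf{Onto}$ holds everywhere. We have obtained a model of $(\mathcal T,\mathcal A)$ with the same extension of $\mathsf{Node}$ and a smaller extension of $\mathsf{Ab}$, contradicting the minimality of $\mathcal I$. ∎
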